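# Recovering Hidden Confounders from Incomplete Data: The Linear Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden variable that affects both a measurement and its missingness blocks nonparametric recovery. A hidden variable that affects two measurements blocks identification of the effect of one on the other. We show that in linear Gaussian models the first problem can solve the second. Suppose that $d$ measured variables, at least two and possibly all of them incomplete, share $k$ hidden causes that drive missingness through unknown functions. If $k\le d-1$, then for generic coefficients and mechanisms the mean, the covariance and every path coefficient among the measured variables are recoverable, although complete data identify none of these coefficients. The bound on $k$ is sharp. The result follows from an exact description of what incomplete data reveal: under a rank condition, each binary missingness indicator is as informative as a linear measurement of all its causes, whether these are observed, self-masking or latent.

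## 1 Introduction

People who withhold an answer often do so for reasons that were never recorded, such as poor health or distrust. The same reasons tend to influence the answers. In a missingness graph, a latent common cause of a variable and its own indicator rules out nonparametric recovery (Mohan and Pearl [2014]; Nabi *et al.* [2020]).

Mohan *et al.* [2018] showed that linear Gaussian structure can overcome a related obstacle, self-masking, without a model for the missingness mechanism. Their procedures need a variable that can be separated from the indicators by conditioning on measured variables. No such variable exists when hidden causes affect everything. They suggest that extending their variance algorithm to latent variables calls for assumptions on the latent variances, and they seek path coefficients only among those identifiable from complete data.

Later work handles self-masking through low-rank structure (Sportisse *et al.* [2020]), completeness (Li *et al.* [2023]) or known censoring sets (Bhattacharyya *et al.* [2025]). Morikawa *et al.* [2026] identify Gaussian laws by restricting the tails of the selection probability. Latent causes of missingness are usually given parametric mechanisms (Wu and Carroll [1988]; Holman and Glas [2005]), while Xie *et al.* [2026] study deep latent models without self-masking. In causal inference, two proxies can remove confounding if they are linear in the confounder (Kuroki and Pearl [2014]) or at least as rich as it is (Miao *et al.* [2018]). A binary indicator of a continuous vector is neither. Kong *et al.* [2022] obtain identification from a binary outcome with a parametric link.

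In this paper we determine exactly which Gaussian parameters are compatible with the incomplete data (Theorem 1). The true mechanisms must satisfy a nondegeneracy condition, which holds for logistic mechanisms and for generic ones. Competing mechanisms may be arbitrary positive functions. It follows that two indicators can expose up to $d-1$ confounders, with no instrument, no measured proxy and no fully observed variable (Theorem 2).

The first step of the proof adapts the idea of Reiersøl [1950] that Gaussian noise is identified up to a Gaussian factor of the signal. The main step compares the growth of entire functions, a method familiar from decomposition theory (Linnik and Ostrovskii [1977]).

## 2 Preliminaries

### 2.1 Missingness Graphs and Structural Equations

Let $X=(X_1,\dots,X_d)$ be the measured variables, with mean $\mu$ and covariance $\Sigma$. The first $p\ge1$ are *incomplete*: $X_j$ is recorded exactly when its indicator $R_j$ equals $0$. The others are always recorded. The *manifest distribution* is the joint law of $R=(R_1,\dots,R_p)$ and the recorded values.

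An *m-graph* (Mohan *et al.* [2013]) is a DAG on the measured variables, the latent variables and the indicators. We assume that no indicator is a parent of any of these nodes. Indicators may still be dependent through common parents. Each measured or latent variable is an affine function of its parents plus an independent Gaussian error of positive variance.

### 2.2 Recoverability

**Definition 1.** *A quantity is recoverable at a model $M$, within a class of models, if it has the same value in every model of the class whose manifest distribution equals that of $M$.*

Section 6 turns this property into a consistent estimator. We write $\sim$ for equality in law, $\preceq$ for the positive semidefinite order, and $\sigma(x)=1/(1+e^{-x})$.

## 3 Quasi-linear Models with Hidden Causes

We state the quasi-linear model of Mohan *et al.* [2018] in a form that does not refer to a graph.

**Definition 2.** *A model consists of:*

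1. *a Gaussian vector $(X,Z)$, where $Z\in\mathbb R^k$, $k\ge1$, has nonsingular covariance;*
2. *cause vectors $Z_j=A_jZ\in\mathbb R^{k_j}$ for $j\le p$, where each $A_j$ has full row rank and the rows of all the $A_j$ together span $\mathbb R^k$;*
3. *Borel mechanisms $\pi_j:\mathbb R^{k_j}\to(0,1]$.*

*Given $(X,Z)$, the indicators are independent and $R_j=0$ with probability $\pi_j(Z_j)$. Items 1 and 2 form the Gaussian part.*

An m-graph gives such a model, with $Z_j=pa(R_j)$ and $Z$ the union of these parents. Thus $Z$ may contain latent, fully observed and self-masking variables. If a mechanism depends only on a linear index, we may instead take that index as $Z_j$.

Regressing $X$ on $Z$ gives
$$X=c+\Gamma Z+e,\qquad e\sim N(0,\Psi),\qquad \Psi=cov(X\mid Z),$$
with $e$ independent of $Z$. The matrix $\Psi$ may be singular.

**Definition 3** (Rank condition). *For every $j\le p$, the matrix $\Gamma$ with row $j$ deleted has rank $k$.*

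Equivalently, $cov(Z,X_{-j})$ has rank $k$. For generic coefficients of an m-graph, this holds exactly when there are $k$ treks from $Z$ to $X_{-j}$ with no sided intersection (Sullivant *et al.* [2010]).

Define
$$h_0(z)=\prod_{l=1}^p\pi_l(A_lz),\qquad h_j(z)=\prod_{l\ne j}\pi_l(A_lz)\quad(1\le j\le p).$$
The complete records determine $E[e^{\lambda^\top X}h_0(Z)]$ for all $\lambda\in\mathbb C^d$. The records in which at most $X_j$ is missing determine $E[e^{\lambda^\top X}h_j(Z)]$ whenever $\lambda_j=0$. Every model satisfies
$$\prod_{j=1}^p h_j=h_0^{\,p-1}.\tag{1}$$

An indicator that ignores its parents reveals nothing about them, so some nondegeneracy is needed. Ours says, informally, that the mechanisms are not Gaussian blurs of other functions.

Let $B$ be a $k\times r$ matrix of rank $r\ge1$, and let $\varphi$ be the standard normal density on $\mathbb R^r$, continued analytically. For $m\in\mathbb R^k$ and $0\le j\le p$, define the entire function
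$$f_j^m(y)=\int h_j(m+B\eta)\,\varphi(\eta-y)\,d\eta,\qquad y\in\mathbb C^r.$$
Let $H_l$ be the row space of $A_lB$, and let $P_j$ be the orthogonal projection onto $\sum_{l\ne j}H_l$. In particular $P_0=I$. The function $h_j(m+B\eta)$ depends only on $P_j\eta$. Integrating out the other directions and taking absolute values gives
$$|f_j^m(y)|\le\exp\big(\tfrac12|P_j\operatorname{Im}y|^2\big).\tag{2}$$

**Definition 4** (Rough mechanisms). *The mechanisms are rough if:*

1. *no $\pi_j$ is almost everywhere invariant under the translations along a line in $\mathbb R^{k_j}$;*
2. *$\pi_j(z)\ge e^{-C(1+|z|)}$ for some $C$ and all $j,z$;*
3. *the bound (2) is asymptotically attained. That is, for every $B$, $\xi\in\mathbb R^r$ and $\epsilon>0$, there are arbitrarily large $t$ such that, for a set of $m$ of positive measure in the unit ball,*
$$\max_{|y-\mathrm i\xi|\le\epsilon}|f_j^m(ty)|>\exp\big(t^2(\tfrac12|P_j\xi|^2-\epsilon)\big)\quad\text{for all }0\le j\le p.\tag{3}$$

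**Lemma 1** (Logistic and generic mechanisms are rough). *Fix $A_1,\dots,A_p$.*

*(a) Mechanisms of the form $\pi_j(z)=e^{v_j(z)}\prod_l\sigma(a_{jl}^\top z+b_{jl})$ are rough if each $v_j\le0$ is a real trigonometric polynomial and the finitely many vectors $a_{jl}$ span $\mathbb R^{k_j}$. This includes logistic regressions, with $Z_j$ the index.*

*(b) For each $C>0$, consider all mechanisms satisfying item 2 with that constant, under local $L^1$ convergence. The rough ones contain a dense $G_\delta$ subset of this completely metrizable space.*

Proof: See Appendix 8.1.

We use the word "generic" for mechanisms in the sense of part (b).

### 3.1 Recoverability of a Confounded Effect: An Example

**Example 1.** *Let $U\sim N(0,1)$ be latent, and let*
$$X_1=aU+\varepsilon_1,\qquad X_2=\beta X_1+\gamma U+\varepsilon_2,\qquad R_1\leftarrow U\rightarrow R_2,$$
*with $a\ne0$ and $a\beta+\gamma\ne0$. The distribution of $(X_1,X_2)$ does not identify $\beta$. Neither variable can be separated from its indicator.*

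*The complete records are non-Gaussian along the loading vector $\Gamma=(a,a\beta+\gamma)^\top$, which reveals its direction. It remains to decide how much of the variation along $\Gamma$ is due to $U$. A competing model could use $U$ plus Gaussian noise as its confounder. But $R_1$ and $R_2$ would then have to be independent given this noisy version, and we will show that rough mechanisms make this impossible. Hence $\Psi$ is recoverable, and so is $\beta=\Psi_{12}/\Psi_{11}$.*

## 4 Recovering the causes of missingness

**Theorem 1** (What incomplete data reveal). *Let $M$ satisfy the rank condition and have rough mechanisms. Let $(X',Z',Z'_1,\dots,Z'_p)$ be any other Gaussian part that either satisfies the rank condition or has $\dim Z'\le k$. The following are equivalent.*

*(i) Some mechanisms $\pi'_j$ complete it to a model with the manifest distribution of $M$.*

*(ii) There are vectors $Y_j=M_jZ'_j+b_j+N_j$ such that*
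$$(X',Y_1,\dots,Y_p)\sim(X,Z_1,\dots,Z_p),$$
*where $M_j$ and $b_j$ are constant, and the $N_j$ are centered Gaussian vectors, possibly degenerate, independent of each other and of $(X',Z')$.*

Statement (ii) involves no missing values and no unknown functions. It concerns the ordinary linear model in which each indicator is replaced by a vector of linear proxies of its parents. Recoverability of any parameter, statistical or causal, is therefore equivalent to its identifiability in that model at the point $Y_j=Z_j$.

*Proof.* Given (ii), set $\pi'_j(z)=E\,\pi_j(M_jz+b_j+N_j)$. Then $(X',R')\sim(X,R)$, which gives (i).

Now assume (i). Primes mark the quantities of the competing model. Throughout, $0<\epsilon\le1\le t$, and constants $C$ do not depend on $\epsilon$, $t$ or $m$.

**Step 1: $\Psi'\preceq\Psi$.** Take $B=cov(Z)^{1/2}$ and $m_0=E(Z)$. For $\lambda=a+\mathrm ib$ with $a,b$ real,
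$$E[e^{\lambda^\top X}h_0(Z)]=\exp\big(\lambda^\top\mu+\tfrac12\lambda^\top\Sigma\lambda\big)\,f_0^{m_0}(B^\top\Gamma^\top\lambda).$$
In the competing model, $e'$ is independent of $Z'$ and $h_0'\le1$. So the modulus of the left side is at most $\exp(a^\top\mu'+\tfrac12a^\top\Sigma'a-\tfrac12b^\top\Psi'b)$. Therefore
$$\log|f_0^{m_0}(B^\top\Gamma^\top\lambda)|\le\tfrac12b^\top(\Sigma-\Psi')b+C(|a|+|a|^2).\tag{4}$$

Fix $b_0\in\mathbb R^d$ and put $\xi=B^\top\Gamma^\top b_0$, so that $|\xi|^2=b_0^\top(\Sigma-\Psi)b_0$. We have $f_0^m(ty)=f_0^{m_0}(ty+B^{-1}(m-m_0))$. Since $B^\top\Gamma^\top$ is onto, for $|y-\mathrm i\xi|\le\epsilon$ and $|m|\le1$ the last argument equals $B^\top\Gamma^\top\lambda$ with $|\lambda-\mathrm itb_0|\le C(\epsilon t+1)$. Comparing (3) with (4) gives, for arbitrarily large $t$,
$$b_0^\top(\Sigma-\Psi)b_0\le b_0^\top(\Sigma-\Psi')b_0+C\epsilon+C/t.$$
Let $t\to\infty$ and then $\epsilon\to0$.

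**Step 2: the competing cause is a noisy version of $Z$.** By Step 1, on an enlarged probability space we can write $e=e_1+e_2$. Here $e_1\sim N(0,\Psi-\Psi')$, $e_2\sim N(0,\Psi')$, and $e_1,e_2,Z$ are independent. Put $V=c+\Gamma Z+e_1$. Cancelling the characteristic function of $e_2$ gives
$$E[e^{\mathrm ib^\top V}h_j(Z)]=E[e^{\mathrm ib^\top(c'+\Gamma'Z')}h'_j(Z')].\tag{5}$$
This holds for all real $b$ if $j=0$, and for all $b$ with $b_j=0$ if $j\ge1$.

Since $h_0>0$, the case $j=0$ shows that $V\in c'+\operatorname{col}\Gamma'$ almost surely. Hence $\operatorname{col}\Gamma\subseteq\operatorname{col}\Gamma'$. If $\dim Z'\le k$, the column spaces are equal and $\Gamma'$ inherits the rank condition. So $\Gamma'$ satisfies that condition in either case, and $V=c'+\Gamma'W$ for a unique Gaussian vector $W$.

By the rank condition, $\Gamma'^\top b$ takes every value in each case of (5). The law of $W$ weighted by $h_j(Z)$ therefore equals the law of $Z'$ weighted by $h'_j(Z')$. Taking $j=0$ shows that $W$ is nondegenerate.

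Let $\rho$ be the density of $Z'$ divided by that of $W$, and put $F_j(w)=E[h_j(Z)\mid W=w]$. Then $F_j=\rho h'_j$ almost everywhere. Identity (1) for the competing model yields
$$\prod_{j=1}^pF_j=\rho\,F_0^{\,p-1}\quad\text{a.e.}\tag{6}$$

For real $\zeta$, Gaussian tilting and item 2 of Definition 4 give
$$E\,e^{t\zeta^\top Z'}\ge E[e^{t\zeta^\top W}h_0(Z)]=E\,e^{t\zeta^\top W}\cdot E\,h_0\big(Z+t\,cov(Z,W)\zeta\big)\ge e^{-Ct}\,E\,e^{t\zeta^\top W}.$$
Letting $t\to\infty$ shows that $cov(W)\preceq cov(Z')$. Thus $\log\rho$ is a convex polynomial of degree at most two.

**Step 3: a growth inequality.** Regress $Z$ on $W$:
$$Z=KW+\kappa+B\eta,$$
where $\eta\sim N(0,I_r)$ is independent of $W$, and $B$ now denotes a matrix of rank $r$. The matrix $K$ is onto, because $\Gamma'cov(W,Z)=\Gamma\,cov(Z)$ has rank $k$. Steps 3 and 4 show that the vectors $A_jB\eta$ are independent. This is trivial if $r=0$, so assume $r\ge1$.

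Choose $L$ with $KL=B$. For real $y$ we have $F_j(w+Ly)=f_j^m(y)$, where $m=Kw+\kappa$. By (6), Fubini's theorem and analytic continuation, almost every $w$ satisfies
$$\prod_{j=1}^pf_j^m(y)=\rho(w+Ly)\,f_0^m(y)^{p-1}\quad\text{for all }y\in\mathbb C^r.\tag{7}$$

Fix $\xi$ and $\epsilon$. Since $K$ is onto, there are arbitrarily large $t$ for which some $w$ in a fixed ball satisfies both (7) and (3). Define
$$u_j(y)=\tfrac12|P_j\xi|^2+C_1\epsilon-t^{-2}\log|f_j^m(ty)|.$$
Each $u_j$ is superharmonic. By (2), we can choose $C_1$, depending only on $\xi$, so that $u_j\ge0$ within distance $3\epsilon$ of $\mathrm i\xi$.

Let $D$ be the ball of radius $\epsilon$ about $\mathrm i\xi$ in $\mathbb C^r$. By (3), some $y_j\in D$ has $u_j(y_j)\le(C_1+1)\epsilon$. The average of $u_j$ over the ball of radius $2\epsilon$ about $y_j$ is no larger. That ball contains $D$, and $u_j$ is nonnegative on it. So the average of $u_j$ over $D$ is at most $4^r(C_1+1)\epsilon$. Summing over $j$, we find a single point $y\in D$ with
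$$t^{-2}\sum_{j=1}^p\log|f_j^m(ty)|\ge\tfrac12\sum_{j=1}^p|P_j\xi|^2-C\epsilon.$$

The quadratic part of $\log\rho$ is nonpositive at purely imaginary vectors. Hence $t^{-2}\log|\rho(w+tLy)|\le C\epsilon+C/t$. Evaluate (7) at $ty$ and bound $f_0^m$ by (2). Letting $t\to\infty$ and then $\epsilon\to0$ gives
$$\sum_{j=1}^p|P_j\xi|^2\le(p-1)|\xi|^2\quad\text{for every }\xi\in\mathbb R^r.\tag{8}$$

**Step 4: orthogonality.** Let $S_j=(\sum_{l\ne j}H_l)^\perp$, and let $\Pi_j=I-P_j$ be the projection onto it. Inequality (8) says that $\sum_j\Pi_j\succeq I$.

The spaces $S_j$ are linearly independent. Indeed, suppose $\sum_js_j=0$ with $s_j\in S_j$. Then $s_j=-\sum_{l\ne j}s_l$ is orthogonal to $H_j$. It is also orthogonal to every other $H_l$, and these spaces together span $\mathbb R^r$. So $s_j=0$.

It follows that $\operatorname{tr}\sum_j\Pi_j\le r$, and hence $\sum_j\Pi_j=I$. Orthogonal projections that sum to the identity have mutually orthogonal ranges. Since $H_j$ is orthogonal to $S_l$ for every $l\ne j$, we get $H_j\subseteq S_j$. The $H_j$ are therefore mutually orthogonal, and the vectors $A_jB\eta$ are independent.

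**Step 5: conclusion.** Put $G_j(w)=E[\pi_j(Z_j)\mid W=w]$. By Step 4, $F_0=\prod_lG_l$ and $F_j=\prod_{l\ne j}G_l$. Equation (6) now gives $\rho=1$, so $W\sim Z'$. Also $\pi'_j(A'_jw)=F_0(w)/F_j(w)=G_j(w)$ almost everywhere.

We have $X=c'+\Gamma'W+e_2$ with $e_2$ independent of $(Z,W)$. Hence $(X,W)\sim(X',Z')$. Moreover,
$$Z_j=A_jKW+A_j\kappa+A_jB\eta,$$
and the last terms are independent of each other and of $(X,W)$.

It remains to show that $A_jK=M_jA'_j$ for some $M_j$. Let $A'_jv=0$. Then $G_j$ is invariant along $v$. Since $A_jK$ is onto, a Gaussian convolution of $\pi_j$ is invariant along $A_jKv$. Gaussian convolution is injective on bounded functions, so $\pi_j$ has the same invariance. Item 1 of Definition 4 forces $A_jKv=0$, as required. □

**Corollary 1** (Recovering mean and covariance without the graph). *For $M$ as in Theorem 1, $\mu$, $\Sigma$ and the law of $(X,R)$ are recoverable within the class of all models that satisfy the rank condition or have at most $k$ causes.*

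*Proof.* Step 5 gives $(X',Z')\sim(X,W)$ and $\pi'_j(A'_jw)=G_j(w)$. It also shows that, given $(X,W)$, the indicators of $M$ are independent with recording probabilities $G_j(W)$. □

**Corollary 2** (Adjusting for common parents of two indicators). *Let $M$ be as in Theorem 1 and arise from an m-graph $G$, with $Z_j=pa(R_j)$. Let $T=pa(R_j)\cap pa(R_l)$ for some $j\ne l$. Within $G$, the law of $(X,T)$ is recoverable up to an invertible affine map of $T$. In particular, $cov(X\mid T)$ is recoverable.*

*Proof.* Every model of $G$ has $k$ causes, so Theorem 1 applies. The components of $Y_j$ and $Y_l$ that correspond to $T$ are equal almost surely. Their difference is a sum of three independent terms: two noises and an affine function of $Z'$. Each term must therefore be constant.

So these noise components vanish. Since $cov(Z')$ is nonsingular, the two affine functions coincide and involve only the common parents $T'$. Thus $(X,T)\sim(X',JT'+b)$, and $J$ is invertible because $cov(T)$ is nonsingular. □

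## 5 Recovering path coefficients

### 5.1 Pervasive confounding

Let $G_{d,k}$ consist of a complete DAG on $X$, in a known order, and a latent vector $U\sim N(0,I_k)$. The vector $U$ is a parent of every measured variable and the only parent of every indicator.

Every pair $(\Gamma,\Psi)$ with $\Psi$ positive definite occurs in this graph. If $O$ is the set of predecessors of $X_l$, the path coefficients into $X_l$ from measured variables are
$$\Psi_{OO}^{-1}\Psi_{Ol}.\tag{9}$$

**Theorem 2** (A sharp threshold for hidden confounders). *Consider $G_{d,k}$ with $k\ge1$ and $2\le p\le d$.*

*(a) The distribution of $X$ identifies none of the coefficients (9).*

*(b) Let $k\le d-1$, and assume the rank condition, which holds for almost every $\Gamma$. Suppose that either*

- *the mechanisms are rough with $Z_j=U$; or*
- *$\pi_j=\sigma(a_j^\top U+b_j)$, and the vectors $a_j$ span $\mathbb R^k$ after any one is removed.*

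*Then $\mu$, $\Sigma$ and all the coefficients (9) are recoverable within $G_{d,k}$.*

*(c) Let $k\ge d$. For every $\Gamma$ of rank $d$, there are rough mechanisms with $Z_j=U$ at which $E(X_1)$ is not recoverable.*

*(d) Let $k\ge d+1$. Whatever the mechanisms, every value of the coefficients (9) is compatible with the manifest distribution.*

*Proof.* (a) Let $X_j$ precede $X_l$. Let $\Gamma'$ have a single nonzero column, with small entries $\epsilon\ne0$ and $\delta$ in positions $j$ and $l$ and zeros elsewhere. Put $\Psi'=\Sigma-\Gamma'\Gamma'^\top$. This leaves the law of $X$ unchanged. The derivative in $\delta$ of the coefficient of $X_j$ in (9) is $-\epsilon(\Psi_{OO}'^{-1})_{jj}\ne0$.

(b) In the first case, apply Corollary 2 with $T=U$. In the second, take $Z_j=a_j^\top U$, or the empty vector if $a_j=0$. Lemma 1 and Theorem 1 then apply. Each $Z_j$ is a linear combination of the others, so the same relation holds among the $Y_j$. Independence of the noises forces $N_j=0$ for every $j$. Thus $(X,U)\sim(X',JU'+b)$ with $J$ invertible, and $\mu$, $\Sigma$ and $\Psi$ agree in the two models.

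(c) We adapt a familiar ambiguity of normal models with logistic selection (see Miao *et al.* [2016]). Choose a unit vector $v$ such that $\Gamma v$ is nonzero only in its first entry. Put $T=v^\top U$. Let $s$ be the product of $\sigma$ over orthonormal coordinates of $U$ in $v^\perp$. Define
$$\pi_1=\sigma(T-\tfrac12)\,s,\qquad\pi_j=\sigma(T-\tfrac12)\,\sigma(\tfrac12-T)\,s\quad(j\ge2).$$
These mechanisms are rough by Lemma 1.

The competing model has $T\sim N(1,1)$ and $\pi'_1=\sigma(\tfrac12-T)s$, with everything else unchanged. After recentering $T$, it belongs to $G_{d,k}$. Since
$$\varphi(t)\,\sigma(t-\tfrac12)=\varphi(t-1)\,\sigma(\tfrac12-t),$$
the two models agree on the event $R_1=0$. The reflection $T\mapsto1-T$ shows that they also give the same law to $(X_{-1},R_{-1})$. By subtraction, their manifest distributions agree on $R_1=1$. The means of $X_1$ differ by $(\Gamma v)_1\ne0$.

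(d) Choose a positive definite $\Psi'$ with the desired coefficients, and scale it so that $\Psi-\Psi'$ is positive definite. Write $X=V+e_2$ as in Step 2. Let $U'$ consist of $V$, standardized, and $k-d$ further independent normal variables $\omega$. There is a Borel function $u$ with $(V,u(V,\omega))\sim(V,U)$. The mechanisms $\pi_j\circ u$ reproduce the law of $(X,R)$. □

**Example 2** (One indicator is not enough). *In Example 1, let $X_1$ be fully observed, let $\gamma\ne0$, and let the remaining mechanism be rough. By Theorem 1, the compatible values of $\Psi'$ are exactly the positive definite matrices $\Sigma-s\Gamma\Gamma^\top$ with $s\ge1$. The ratio $\Psi'_{12}/\Psi'_{11}$ is strictly monotone in $s$. So the compatible effects form an interval with the true effect at one end.*

### 5.2 Self-masking together with confounding

**Example 3.** *Add to $G_{d,k}$ the edges $X_j\to R_j$ for all $j\le p$. Each incomplete variable now masks itself, and may interact with $U$ in doing so. Suppose that $p\ge2$ and that at least $k+1$ variables are fully observed. These variables are confounded too, and no edge among the measured variables is excluded.*

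*The causes $(X_1,\dots,X_p,U)$ number $p+k\le d-1$, so the rank condition holds for generic coefficients. For rough mechanisms, Corollary 2 applies with $T=U$. The mean, the covariance and all the coefficients (9) are recoverable.*

### 5.3 Monotone mechanisms

Probit mechanisms are Gaussian blurs of thresholds and are not rough. With a single cause, monotonicity can replace roughness.

**Theorem 3** (Recovering a single cause). *Let $d\ge3$ and $p\ge2$. Consider the class of models with one cause $Z$ in which every $\pi_j$ is nondecreasing and nonconstant. At every such model for which $\Gamma$ has no zero entry, the law of $(X,Z)$ is recoverable up to an invertible affine map of $Z$.*

Proof: See Appendix 8.2.

## 6 Consistent Estimation

The following minimum distance procedure needs no knowledge of the form of the mechanisms.

**Theorem 4** (Estimating recoverable quantities). *Fix an m-graph and a continuous function $Q$ of its Gaussian parameters. There is an estimator, based on independent records, that is consistent at every model where $Q$ is recoverable and the mechanisms are Lipschitz and satisfy item 2 of Definition 4.*

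*Proof.* Exhaust the Gaussian parameter space by increasing compact sets $\Theta_N$. Let $\mathcal K_N$ contain the models with parameter in $\Theta_N$ and $N$-Lipschitz mechanisms bounded below by $e^{-N(1+|z|)}$. By the Arzelà–Ascoli theorem, $\mathcal K_N$ is compact under convergence of parameters and locally uniform convergence of mechanisms. By dominated convergence, the manifest distribution is weakly continuous on it.

Choose continuous functions $g_l$, bounded by $1$, whose expectations determine a distribution. Put $\Delta(P,P')=\sum_{l\ge1}2^{-l}|Pg_l-P'g_l|$. The empirical distribution $P_n$ satisfies $E\,\Delta(P_n,P)\le n^{-1/2}$.

Fix a dense sequence in each $\mathcal K_N$. Take the least $N$ for which a member of that sequence has manifest distribution within $2n^{-1/4}$ of $P_n$. Report $Q$ at the first such member, or an arbitrary fixed value if there is none.

The true model lies in some $\mathcal K_{N_0}$. With probability at least $1-n^{-1/4}$, the selected model lies in $\mathcal K_{N_0}$ and is within $3n^{-1/4}$ of $P$. Every limit point of such models has manifest distribution $P$, and hence the true value of $Q$. Compactness gives consistency. □

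## 7 Conclusions

Under a rank condition and for rough mechanisms, recoverability in a quasi-linear model is equivalent to identifiability in an ordinary linear model with proxies. Identifiability from complete data is therefore not a prerequisite for recovering a causal effect: the record of who failed to respond can supply the information that complete data lack.

The results rely on normality and on the absence of edges between indicators. The rank condition gives the exact threshold under pervasive confounding, but it is not necessary in every sparser graph. We prove consistency without a rate, and since the argument involves Gaussian deconvolution, convergence may be slow. Probit mechanisms with several causes remain open, as does recovery of the path coefficients alone when $k=d$.

## References

A Bhattacharyya, C Daskalakis, T Gouleakis, and Y Wang. Learning high-dimensional Gaussians from censored data. *arXiv:2504.19446*, 2025.

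R Holman and C A W Glas. Modelling non-ignorable missing-data mechanisms with item response theory models. *British Journal of Mathematical and Statistical Psychology*, 58(1):1–17, 2005.

D Kong, S Yang, and L Wang. Identifiability of causal effects with multiple causes and a binary outcome. *Biometrika*, 109(1):265–272, 2022.

M Kuroki and J Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 101(2):423–437, 2014.

Y Li, W Miao, I Shpitser, and E J Tchetgen Tchetgen. A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics*, 79(4):3203–3214, 2023.

Y V Linnik and I V Ostrovskii. *Decomposition of Random Variables and Vectors*. American Mathematical Society, 1977.

W Miao, P Ding, and Z Geng. Identifiability of normal and normal mixture models with nonignorable missing data. *Journal of the American Statistical Association*, 111(516):1673–1683, 2016.

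W Miao, Z Geng, and E J Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105(4):987–993, 2018.

K Mohan and J Pearl. Graphical models for recovering probabilistic and causal queries from missing data. In *Advances in Neural Information Processing Systems 27*, 2014.

K Mohan, J Pearl, and J Tian. Graphical models for inference with missing data. In *Advances in Neural Information Processing Systems 26*, 2013.

K Mohan, F Thoemmes, and J Pearl. Estimation with incomplete data: The linear case. In *Proceedings of IJCAI*, 2018.

K Morikawa, Y Kano, and S Sugasawa. On ignorability beyond missing at random: Completion-invariant missingness for nonmonotone missing data. *arXiv:2611.16278*, 2026.

R Nabi, R Bhattacharya, and I Shpitser. Full law identification in graphical models of missing data: Completeness results. In *Proceedings of ICML*, 2020.

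O Reiersøl. Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18(4):375–389, 1950.

A Sportisse, C Boyer, and J Josse. Estimation and imputation in probabilistic principal component analysis with missing not at random data. In *Advances in Neural Information Processing Systems 33*, 2020.

S Sullivant, K Talaska, and J Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 38(3):1665–1685, 2010.

M C Wu and R J Carroll. Estimation and comparison of changes in the presence of informative right censoring by modeling the censoring process. *Biometrics*, 44(1):175–188, 1988.

H Xie, F Xue, and X Wang. Identifiable deep latent variable models for MNAR data. *arXiv:2603.24771*, 2026.

## 8 Appendix

### 8.1 Proof of Lemma 1

**(a)** Along any line, some logistic factor tends to zero at one end. This gives item 1. Item 2 holds because $v_j$ is bounded and $\log\sigma(x)\ge-\log2-|x|$.

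For item 3, fix $B,\xi,\epsilon,m$ and $j$. We show that the inequality in (3) holds for all large $t$. This suffices: the sets of $m$ for which it holds for every $j$ and every integer $t\ge n$ then increase to the whole unit ball.

Let $H$ be the range of $P_j$ and let $s=\dim H$. If $s=0$, then $f_j^m$ is a positive constant and the claim is immediate. Otherwise
$$h_j(m+B\eta)=e^{v(\eta)}\prod_l\sigma(g_l^\top\eta+\beta_l),$$
where the $g_l$ span $H$ and $v$ is a trigonometric polynomial in $P_j\eta$. Order the factors so that $g_1,\dots,g_s$ form a basis.

Multiplying by $\prod_{l>s}(1+e^{-g_l^\top\eta-\beta_l})$ removes all the other logistic factors. Let $\tilde f$ be the transform of the resulting function, defined as $f_j^m$ was. Completing the square shows that $\tilde f(y)$ is a finite linear combination of terms
$$e^{-g^\top y}f_j^m(y-g),\tag{10}$$
with fixed real vectors $g$.

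Choose $\xi'$ within $\epsilon/2$ of $\xi$ such that $|P_j\xi'|^2>|P_j\xi|^2-\epsilon$ and $P_j\xi'=\sum_{l\le s}\omega_lg_l$ with every $\omega_l\ne0$. In the coordinates $x_l=g_l^\top\eta+\beta_l$ on $H$,
$$|\tilde f(\mathrm it\xi')|=e^{t^2|P_j\xi'|^2/2}\left|\int_{\mathbb R^s}\psi(x)\prod_{l\le s}\sigma(x_l)\,e^{\mathrm it\omega^\top x}\,dx\right|.$$
Here $\psi$ is a Gaussian density times $e^v$. It is entire, has no zeros, and has Gaussian decay when $\operatorname{Im}x$ is bounded.

Move each contour to $\operatorname{Im}x_l=2\pi\operatorname{sgn}\omega_l$, where $\sigma$ is bounded. Each move crosses one pole, at $\mathrm i\pi\operatorname{sgn}\omega_l$, where $\sigma$ has residue $1$. The term that takes all $s$ residues has modulus
$$(2\pi)^s\,|\psi(\mathrm i\pi\operatorname{sgn}\omega)|\,e^{-\pi t\sum_l|\omega_l|}.$$
Every other term is smaller by a factor $O(e^{-\pi t\min_l|\omega_l|})$. Hence $\log|\tilde f(\mathrm it\xi')|\ge\tfrac12t^2|P_j\xi'|^2-O(t)$.

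By (10), the same lower bound holds for $\log|f_j^m(\mathrm it\xi'-g)|$ for one of the vectors $g$. For large $t$, the point $\mathrm i\xi'-g/t$ is within $\epsilon$ of $\mathrm i\xi$. This proves (3).

**(b)** We show that the mechanisms that are not rough form an $F_\sigma$ set, and that those of part (a) are dense.

Failure of item 1 is a closed condition, by compactness of the set of unit directions. Failure of item 3 means that, for some $B$ and $\xi$, some rational $\epsilon$ and some integer $t_0$,
$$\min_j\max_{|y-\mathrm i\xi|\le\epsilon}|f_j^m(ty)|\,e^{-t^2(|P_j\xi|^2/2-\epsilon)}\le1\tag{11}$$
for every $t\ge t_0$ and almost every $m$ in the unit ball.

Cover the pairs $(B,\xi)$ by countably many compact sets on which the ranks of all the $P_j$ are constant. The $P_j$ are continuous on each such set. Suppose that a sequence of mechanisms converges locally in $L^1$, and that $(B_n,\xi_n)$ converges within one of these sets. Continuity of translation in $L^1$, followed by dominated convergence in $\eta$, shows that the left side of (11) converges in $L^1(dm)$. So, for fixed $\epsilon$ and $t_0$, the mechanisms satisfying (11) somewhere on the compact set form a closed set.

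For density, take a large cube centered at the origin. Approximate $\log\pi_j$ in measure on the cube by a continuous function $g$ that vanishes on the boundary and satisfies $-C(1+|z|)\le g\le0$. The periodic extension of $g$ obeys the same bounds. For small $\delta$, approximate $(1-\delta)g-\delta C/2$ uniformly within $\delta C/4$ by a trigonometric polynomial $v$. Then
$$-C(1+|z|)+\delta C(\tfrac14+|z|)\le v\le0.$$
Multiply $e^v$ by $\prod_{l\le k_j}\sigma(\tau z_l+1/\tau)$. The logarithm of this factor lies between $-k_j(e^{-1/\tau}+\tau|z|)$ and $0$. For small $\tau$, the product belongs to the space, has the form in (a), and approximates $\pi_j$. □

### 8.2 Proof of Theorem 3

Take two models of the class with the same manifest distribution, the first having no zero entry in $\Gamma$. For $S\subseteq\{1,\dots,p\}$, let $q_S$ be the density of $Z$ times $\prod_{j\notin S}\pi_j$.

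The function $q_\emptyset$ is not proportional to a Gaussian density, because a bounded monotone exponential of a quadratic is constant. Its moment generating function is finite, so after normalization it has a nonzero cumulant $\kappa_n$ of some order $n\ge3$. The $n$th cumulant tensor of the complete records equals both $\kappa_n\Gamma^{\otimes n}$ and $\kappa_n'\Gamma'^{\otimes n}$. We may therefore rescale $Z'$ so that $\Gamma'=\Gamma$. This at most reverses the direction of all the competing mechanisms together.

Comparing characteristic functions of the complete records near the origin shows that $\mathrm ib^\top(c-c')-\tfrac12b^\top(\Psi-\Psi')b$ depends only on $\Gamma^\top b$. After translating $Z'$, we have $c=c'$ and $\Psi-\Psi'=\delta\Gamma\Gamma^\top$. Exchanging the models if necessary, assume $\delta\ge0$.

Let $|S|\le2$. Since $d\ge3$, some variable outside $S$ remains, and its loading is n0nzero. The records in which all variables outside $S$ are recorded therefore give $q'_S=q_S*N(0,\delta)$.

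The competing model satisfies $q'_\emptyset\,q'_{\{1,2\}}=q'_{\{1\}}q'_{\{2\}}$. If $\delta>0$, this says that, for almost every $w$, the functions $\pi_1$ and $\pi_2$ are uncorrelated under the density proportional to $q_{\{1,2\}}(z)\,e^{-(w-z)^2/(2\delta)}$. That density is positive everywhere. Two nonconstant functions that are monotone in the same direction have strictly positive covariance under it, which is a contradiction.

Hence $\delta=0$, so $\Psi'=\Psi$ and $q'_S=q_S$ for $|S|\le2$. By (1), the density of the cause in both models is $\prod_jq_{\{j\}}/q_\emptyset^{\,p-1}$. □
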